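# Which cut-offs allow causal inference after trimming by estimated propensity scores?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational studies with poor overlap are commonly trimmed by estimated propensity scores, whereas the target population is defined by the true scores. Existing theory for this target either smooths the trimming or restricts the distribution of the scores near the cut-off. We ask what is possible with neither device, and give three answers under a logistic model with $q>2$ covariate moments. First, no estimator is uniformly consistent at a prespecified cut-off, or at the cut-off given by the usual recipe for optimal trimming. In contrast, the cut-off that globally minimizes the estimated variance creates its own margin condition. The minimax rate there is $N^{-q/(2q+2)}$, and a small shift improves it to $N^{-1/2}$. Second, for each covariate distribution, the unsmoothed estimator is asymptotically linear and the bootstrap is consistent at almost every cut-off. The bootstrap can fail throughout any given null set of cut-offs, which disproves a conjecture of Yang and Ding. Third, we construct a confidence interval that is valid uniformly over distributions and cut-offs, and is asymptotically a Wald interval at almost every cut-off.

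*Some key words:* Bootstrap; Limited overlap; Margin condition; Minimax rate; Uniform inference.

## 1 Introduction

Weighting by the propensity score (Rosenbaum and Rubin, 1983) is unstable when some scores approach zero or one (Khan and Tamer, 2010). Crump et al. (2009) proposed keeping only the units with estimated scores in $[\alpha,1-\alpha]$, with $\alpha$ fixed in advance or chosen to make the variance small. Yang and Ding (2017) argued that the estimand should refer to the population whose true scores lie in this interval. They replaced the trimming indicator by a smooth weight, and conjectured that the bootstrap also works without smoothing if the boundary of the population has probability zero. Later work either keeps the smoothing or adds conditions at the boundary. Branson et al. (2023) smooth the estimand. Khan and Ugander (2025) allow data-dependent cut-offs, but assume bounded densities and draw inference for the retained sample. Chen and Gao (2025) treat nonparametric functions with regular level sets and covariates with a density. Such conditions are restrictive, because discrete or clustered covariates can put many units close to a cut-off.

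The cut-off, however, is under the analyst's control. This article asks which cut-offs make the unsmoothed population effect estimable when the covariates are restricted only through their moments. We show that the variance-minimizing cut-off keeps away from clusters of estimated scores in every sample, and derive the resulting minimax rate. Fixed cut-offs lack this protection, and so does the standard method of computing the optimal cut-off. We then show that, for any one distribution, the cut-offs at which the bootstrap fails form a Lebesgue null set, and that this conclusion cannot be improved. Finally, we give an interval that remains valid at those cut-offs, and extend the main positive results to the effect on the treated.

## 2 Notation

Let $\{A_i,X_i,Y_i(1),Y_i(0)\}_{i=1}^N$ be independent copies of $\{A,X,Y(1),Y(0)\}$, where $A\in\{0,1\}$ is the treatment and $X\in\mathbb R^p$. We observe $A$, $X$ and $Y=Y(A)$. Write $\mu(a,X)=E(Y\mid A=a,X)$ and $\tau(X)=E\{Y(1)-Y(0)\mid X\}$. The sample average is $\mathbb P_N$, and $\|r\|_{N,q}=(\mathbb P_N|r|^q)^{1/q}$. Define
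$$
e(z)=\frac1{1+\exp(-z)},\qquad g(z)=\frac1{e(z)\{1-e(z)\}}=2+2\cosh z .
$$
The function $\log g$ has Lipschitz constant one.

**Assumption 1 (Unconfoundedness).** $Y(a)\perp A\mid X$ for $a=0,1$.

**Assumption 2 (Logistic model).** $\mathrm{pr}(A=1\mid X)=e(Z)$ with $Z=X'\theta^*$.

**Assumption 3 (Moments).** $E\{Y(a)^2\}<\infty$ for $a=0,1$, $E|X|^q<\infty$ for some $q>2$, and $\mathcal I=E\{XX'/g(Z)\}$ is nonsingular.

Let $e_\theta=e(X'\theta)$ and $S_\theta=X(A-e_\theta)$. Let $\hat\theta$ be the maximum likelihood estimator, and put $\hat Z_i=X_i'\hat\theta$, $\hat g_i=g(\hat Z_i)$ and $\hat{\mathcal I}=\mathbb P_N(XX'/\hat g)$.

We express the cut-off as $c=\log\{(1-\alpha)/\alpha\}>0$. For fixed square-integrable working regressions $\tilde\mu(a,X)$, let
$$
\omega_\theta=1(|X'\theta|\le c),\qquad
\psi_\theta=\frac{A\{Y-\tilde\mu(1,X)\}}{e_\theta}-\frac{(1-A)\{Y-\tilde\mu(0,X)\}}{1-e_\theta}+\tilde\mu(1,X)-\tilde\mu(0,X),
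$$
and, with $0/0=0$,
$$
\hat\tau_c(\theta)=\frac{\mathbb P_N(\omega_\theta\psi_\theta)}{\mathbb P_N\omega_\theta},\qquad
\tau_c(\theta)=\frac{E\{\omega_\theta\tau(X)\}}{E(\omega_\theta)} .
$$
We omit the subscript $\theta$ at $\theta^*$, and write $\pi_c=E(\omega)$. The estimand is $\tau_c=\tau_c(\theta^*)$ and the estimator is $\hat\tau_c=\hat\tau_c(\hat\theta)$. Taking $\tilde\mu=0$ gives the simple weighting estimator. If the cut-off $C$ depends on the data, the estimand $\tau_C$ is the effect in the population whose true scores lie within the reported limits.

Under homoscedasticity, the variance criterion of Crump et al. (2009) for a nonempty set $T$ of units is
$$
V(T)=N|T|^{-2}\sum_{i\in T}\hat g_i .
$$
Its first-order condition is
$$
g(c)=2\,\frac{\sum_i\hat g_i1(|\hat Z_i|\le c)}{\sum_i1(|\hat Z_i|\le c)} .\tag{1}
$$
We compare fixed cut-offs with three rules, in which ties may be broken in any measurable way.

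* The *root rule* $\hat c_{\rm root}$ is the largest solution of (1), which corresponds to the smallest $\alpha$. This is the recipe of Crump et al. (2009). Yang and Ding (2017) use its analogue for the treated.
* The *minimum rule* takes a global minimizer $\mathcal R$ of $V$, as in Khan and Ugander (2025), and defines $\hat c_{\min}>0$ by $g(\hat c_{\min})=2|\mathcal R|^{-1}\sum_{i\in\mathcal R}\hat g_i$.
* The *shifted rule* $\hat c_{\rm shift}$, which we propose, minimizes
$$
Q(c)=\frac1N\sum_{i=1}^N\frac{|X_i|^2}{|X_i|^2+N(|\hat Z_i|-c)^2}
$$
over $[\hat c_{\min},\hat c_{\min}+\rho]$, for a fixed $\rho>0$. The function $Q$ measures the share of units whose inclusion is in doubt.

## 3 Main results

The first result is deterministic and does not require a model for the propensity score. We read $q/(q+1)$ as one when $q=\infty$.

**Theorem 1.** *For any real numbers $\hat Z_1,\ldots,\hat Z_N$, the following hold.*

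*(i) $\mathcal R=\{i:|\hat Z_i|\le\hat c_{\min}\}$, and for every $\delta\ge0$,*
$$
\#\big\{i:\big||\hat Z_i|-\hat c_{\min}\big|\le\delta\big\}\le4\sinh(\delta)\,|\mathcal R| .
$$

*(ii) For any real $Z_1,\ldots,Z_N$ and any $1\le q\le\infty$, with $r_i=|\hat g_i/g(Z_i)-1|$,*
$$
\mathbb P_N\big|1(|\hat Z|\le\hat c_{\min})-1(|Z|\le\hat c_{\min})\big|\le2\,(2\|r\|_{N,q})^{q/(q+1)} .
$$

*(iii) Raising the cut-off from $\hat c_{\min}$ by at most $\rho$ multiplies $V$ by at most $\exp(2\rho)/\{2\exp(\rho)-1\}$.*

**Remark 1.** Part (i) is a margin condition with a universal constant. Margin conditions are normally assumed, and bounds like (ii) are then derived from them (Audibert and Tsybakov, 2007). Here the condition follows from optimality. A qualitative relative is the fact that the cell boundaries of an optimal quantizer carry no mass (Graf and Luschgy, 2000).

For $2<q\le\infty$ and $K\ge1$, let $\mathcal P$ be the class of laws satisfying Assumptions 1 and 2 and
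$$
\|X\|_{L_q}\le K,\qquad|Y(a)|\le K,\qquad\lambda_{\min}(\mathcal I)\ge1/K .
$$
For finite $q$, this class does not bound the scores away from zero and one. In statements about $\mathcal P$ we take $|\tilde\mu|\le K$. Call $r_N$ a *lower rate* for a rule $C$ if, for some $\kappa>0$,
$$
\liminf_{N\to\infty}\ \inf_{\hat T}\ \sup_{\mathcal P}\ \mathrm{pr}\big(|\hat T-\tau_C|\ge\kappa r_N\big)>0,
$$
where the infimum is over all estimators. Call it the *minimax rate* if, in addition, $\hat\tau_C-\tau_C=O_p(r_N)$ uniformly over $\mathcal P$.

**Theorem 2.** *Fix $p\ge2$, $c>0$ and $2<q\le\infty$, and let $K$ be sufficiently large.*

*(i) For the fixed cut-off $c$ and for $\hat c_{\rm root}$, $r_N=1$ is a lower rate. Hence no estimator is uniformly consistent.*

*(ii) For $\hat c_{\min}$, the minimax rate is $N^{-q/(2q+2)}$, which is $N^{-1/2}$ for bounded covariates.*

*(iii) For $\hat c_{\rm shift}$, the minimax rate is $N^{-1/2}$.*

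**Remark 2.** Choosing the cut-off from the data can therefore make estimation easier than fixing it in advance. Both $\hat c_{\rm root}$ and $\hat c_{\min}$ solve (1), so the difference between (i) and (ii) lies only in which solution is reported. The further shift is cheap: for $\rho=0.1$, Theorem 1(iii) bounds the increase in $V$ by 1%.

We next hold the distribution fixed. Call $c$ *regular* if $\pi_c>0$, $\mathrm{pr}(|Z|=c)=0$, and $\tau_c(\theta)$ is differentiable at $\theta^*$. Denote the gradient by $b_1$. With $d_a=\mu(a,X)-\tilde\mu(a,X)$, let
$$
\zeta=\pi_c^{-1}\omega(\psi-\tau_c),\qquad b_2=\pi_c^{-1}E[\omega X\{(1-e)d_1+ed_0\}] .
$$
A dagger marks a quantity recomputed from a nonparametric bootstrap sample, with $\theta$ refitted and the sample trimmed again at $c$. The bootstrap is *consistent* if the conditional law of $N^{1/2}(\hat\tau_c^\dagger-\hat\tau_c)$ approaches the law of $N^{1/2}(\hat\tau_c-\tau_c)$ in bounded Lipschitz distance, in probability.

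**Theorem 3.** *Suppose that Assumptions 1–3 hold.*

*(i) Lebesgue almost every $c$ with $\pi_c>0$ is regular and satisfies*
$$
b_1=\frac{D_c(-c)-D_c(c)}{\pi_c},\qquad D_c(t)=\frac{\mathrm d}{\mathrm dt}E\big[X\{\tau(X)-\tau_c\}1(Z\le t)\big].
$$

*(ii) At every regular $c$, the bootstrap is consistent and*
$$
\hat\tau_c-\tau_c=\mathbb P_N\varphi+o_p(N^{-1/2}),\qquad\varphi=\zeta+(b_1-b_2)'\mathcal I^{-1}S .
$$
*The asymptotic variance is $v=E(\zeta^2)+b_1'\mathcal I^{-1}b_1-b_2'\mathcal I^{-1}b_2$.*

*(iii) If $c$ is regular and $\tilde\mu=\mu$, then $\varphi$ is the efficient influence function in the model that restricts only the propensity score.*

**Remark 3.** That differentiability of an expectation can replace smoothness of its summands is well known (Randles, 1982; Chen et al., 2003). Under smoothness assumptions, the derivative is known to be a boundary integral (Kim and Pollard, 1990; Chen and Gao, 2025). The new statement is (i), which allows discrete, singular and mixed covariates. It also holds for every $\theta^*$, unlike results that confine bootstrap failure to a null set of parameter values (Beran, 1997).

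**Remark 4.** The variance in Yang and Ding (2017) contains the gradient $b_{1,\epsilon}$ of their smoothed estimand, and their Remark 1 asserts that it vanishes as the smoothing parameter $\epsilon\to0$. In fact $b_{1,\epsilon}\to b_1$ for almost every $c$ with $\pi_c>0$, and $b_1$ is generally nonzero. Estimating the population thus has a first-order cost. Section S3 proves this limit, and shows that Theorem 3(ii) also covers fitted linear outcome regressions.

**Theorem 4.** *(i) For every Lebesgue null set $\mathcal E\subset(0,\infty)$, there is a law satisfying Assumptions 1–3, with $X$ standard normal and $|\tau(X)|\le1$, under which the bootstrap is inconsistent at every $c\in\mathcal E$.*

*(ii) For every $c>0$, there is a law satisfying Assumptions 1–3, with $X$ bounded and absolutely continuous and $\pi_c>0$, under which the coverage of the two-sided percentile bootstrap interval for $\tau_c$ tends to zero at every nominal level.*

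**Remark 5.** In both parts $\mathrm{pr}(|Z|=c)=0$. This is the condition conjectured to suffice in Remark 5 of the first version of Yang and Ding (2017), and stated to suffice in Remark 4 of the revised preprint. Dümbgen (1993) and Fang and Santos (2019) relate bootstrap failure to nonlinear directional derivatives. Part (i) follows their reasoning along subsequences, since directional derivatives need not exist, and uses nested open sets in the manner of Zahorski (1946).

An analyst does not know whether a given cut-off is regular, so we give an interval whose validity does not depend on it. Let $\theta^{(j)}$ be $\theta$ with $N^{-1/4}$ added to its $j$th coordinate, and define
$$
\hat b_j(\theta)=N^{1/4}\,\frac{\mathbb P_N[\omega_{\theta^{(j)}}\{\psi_{\theta^{(j)}}-\hat\tau_c(\theta)\}]}{\mathbb P_N\omega_\theta},\qquad
\hat v(\theta)=\mathbb P_N\left[\frac{\omega_\theta\{\psi_\theta-\hat\tau_c(\theta)\}}{\mathbb P_N\omega_\theta}+\hat b(\theta)'\hat{\mathcal I}^{-1}S_\theta\right]^2 .
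$$
Fix $0<\beta_0<\beta<1$, and let $z$ be the upper $(\beta-\beta_0)/2$ point of the standard normal law. Let $\hat\Theta$ consist of the $\theta$ with $\mathbb P_N\omega_\theta>0$ and $N(\hat\theta-\theta)'\hat{\mathcal I}(\hat\theta-\theta)\le\chi^2_{p,1-\beta_0}$. Let $\mathrm{CI}$ be the smallest interval containing all of
$$
\hat\tau_c(\theta)+\hat b(\theta)'(\hat\theta-\theta)\pm z\{\hat v(\theta)/N\}^{1/2}\qquad(\theta\in\hat\Theta).\tag{2}
$$

**Theorem 5.** *Consider the laws in $\mathcal P$ with $\mathrm{var}(Y\mid A,X)\ge1/K$, and the cut-offs $c\le K$ with $\pi_c\ge1/K$.*

*(i) $\liminf_N\inf\mathrm{pr}(\tau_c\in\mathrm{CI})\ge1-\beta$, where the infimum is over all these laws and cut-offs.*

*(ii) For a fixed law and a regular $c$, the endpoints of $\mathrm{CI}$ are $\hat\tau_c\pm z(v/N)^{1/2}+o_p(N^{-1/2})$.*

*(iii) If $c$ is drawn independently of the data, from a density bounded by $K$ on these cut-offs, then $\mathrm{CI}$ has length $O_p(N^{-1/2})$ uniformly.*

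**Remark 6.** Taking a union over a confidence set for the nuisance parameter is due to Berger and Boos (1994). Correcting the statistic so that the union collapses in regular cases follows Chaudhuri and Zivot (2011). With $\beta=0.05$ and $\beta_0=0.001$, the interval in (ii) is asymptotically less than 0.5% longer than the Wald interval.

**Remark 7.** One procedure has all three properties. Compute $\hat c_{\min}$ on a pilot subsample whose size diverges but is $o(N)$, draw $c$ uniformly from $[\hat c_{\min},\hat c_{\min}+\rho]$, and compute $\mathrm{CI}$ on the other units. By Section S2, with probability tending to one, $c$ is bounded and $\pi_c$ is bounded below. Conditionally on the pilot, (i) and (iii) then apply with a larger $K$. Property (ii) holds for each law by Theorem 3(i) and dominated convergence in $c$.

## 4 Average treatment effect on the treated

For the effect on the treated, only large scores are trimmed (Yang and Ding, 2017). Take $\omega_\theta=e_\theta1(X'\theta\le c)$, so that $\tau_c=E\{\tau(X)\mid A=1,Z\le c\}$. In the cut-off rules, take
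$$
g(z)=1+\exp(z),\qquad w_i=e(\hat Z_i),\qquad V(T)=N\sum_{i\in T}w_i\hat g_i\Big/\Big(\sum_{i\in T}w_i\Big)^2 ,
$$
and let $g(\hat c_{\min})$ be twice the $w$-weighted mean of $\hat g_i$ over $\mathcal R$. Replace $|Z|$ and $|\hat Z|$ by $Z$ and $\hat Z$ wherever they are compared with a cut-off. The information matrix is unchanged.

**Theorem 6.** *With these definitions, Theorem 1 holds when unit $i$ is counted with weight $w_i$. The upper bounds in Theorem 2(ii) and (iii) also hold. Under Assumptions 1–3, almost every $c$ with $\pi_c>0$ is regular, and Theorem 3(ii) holds.*

## 5 Examples

The first example shows how the root rule fails. Suppose that three quarters of the units have estimated score $1/2$, so that $\hat g_i=4$. Let the rest have $\hat g_i=12$, which is a score of about $0.092$. Equation (1) has the solutions $g(c)=8$ and $g(c)=12$. The root rule takes the second, which gives $V=6$ and leaves a quarter of the sample exactly on the cut-off. The minimum rule takes the first, which gives $V=16/3$ and $\alpha\approx0.146$, away from both groups.

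The second example shows that $b_1$ need not vanish. Let $X$ be standard normal with density $\phi$, and let $\theta^*=1$ and $\tau(X)=X^2$. Every $c>0$ is regular, and
$$
b_1=-2c\,\phi(c)(c^2-\tau_c)/\pi_c<0 .
$$
The units on the boundary have a larger effect than the retained population, so an error in $\hat\theta$ moves the estimate to first order.

## 6 Discussion

The results suggest checking all solutions of (1), reporting the one with the smallest variance criterion, and shifting it slightly if the covariates have long tails. When the cut-off is prescribed, the interval (2) protects against scores that cluster near it.

Theorem 1 applies to any fitted scores, including those from machine learning. The other results use a correct logistic model of fixed dimension. The bootstrap results concern distributions and not second moments. We have not shown that (2) is valid when the cut-off is selected on the same units, and we have not studied its finite-sample performance.

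## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 608–633.

Beran, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* 49, 1–24.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Am. Statist. Assoc.* 89, 1012–1016.

Branson, Z., Kennedy, E. H., Balakrishnan, S. and Wasserman, L. (2023). Causal effect estimation after propensity score trimming with continuous treatments. arXiv:2309.00706.

Chaudhuri, S. and Zivot, E. (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. *J. Econometrics* 164, 239–251.

Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Chen, X., Linton, O. and Van Keilegom, I. (2003). Estimation of semiparametric models when the criterion function is not smooth. *Econometrica* 71, 1591–1608.

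Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika* 96, 187–199.

Demeter, C. and Quas, A. (2004). Weak-$L^1$ estimates and ergodic theorems. *New York J. Math.* 10, 169–174.

Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* 95, 125–140.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* 86, 377–412.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Khan, S. and Ugander, J. (2025). Doubly robust and heteroscedasticity-aware sample trimming for causal inference. *Biometrika* 112. arXiv:2210.10171.

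Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Randles, R. H. (1982). On the asymptotic normality of statistics with estimated parameters. *Ann. Statist.* 10, 462–474.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70, 41–55.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yang, S. and Ding, P. (2017). Causal inference with observational studies trimmed by the estimated propensity scores. arXiv:1704.00666. A revised version appeared in *Biometrika* 105 (2018), 487–493.

Zahorski, Z. (1946). Sur l'ensemble des points de non-dérivabilité d'une fonction continue. *Bull. Soc. Math. France* 74, 147–178.

# Supplementary Material

The proofs use the following standard facts from van der Vaart and Wellner (1996, §§2.5, 2.6, 2.14 and 3.6). A class of the form $\{Wk(X'\theta):\theta\in\mathbb R^p\}$, with $W$ a fixed square-integrable variable and $k$ bounded and monotone, is VC-subgraph and Donsker. Finite sums of such classes are Donsker, so $k$ may have bounded variation. On a Donsker class, the empirical and bootstrap empirical processes are bounded in probability and asymptotically $L_2$-equicontinuous. On a bounded VC-subgraph class, $E\sup_f|\mathbb P_Nf-Ef|=O(N^{-1/2})$, with a constant depending only on the bound and the VC index.

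## S1 Proof of Theorem 1

We allow weights $w_i\in(0,1]$ for later use; in Theorem 1 they equal one. Let $w(T)=\sum_{i\in T}w_i$, and let $\bar g(T)$ be the weighted mean of $\hat g_i$ over $T$. Then $V(T)=N\bar g(T)/w(T)$. Put $\gamma=g(\hat c_{\min})=2\bar g(\mathcal R)$.

For nonempty $T$, let $u=w(T)/w(\mathcal R)$. For $T$ disjoint from $\mathcal R$ and for $T\subsetneq\mathcal R$, respectively,
$$
\frac{V(\mathcal R\cup T)}{V(\mathcal R)}=\frac{1+2u\bar g(T)/\gamma}{(1+u)^2},\qquad
\frac{V(\mathcal R\setminus T)}{V(\mathcal R)}=\frac{1-2u\bar g(T)/\gamma}{(1-u)^2}.\tag{S1}
$$
Both ratios are at least one. Rearranging gives
$$
\frac u2\le\frac{\bar g(T)}\gamma-1\quad(T\cap\mathcal R=\emptyset),\qquad
\frac u2\le1-\frac{\bar g(T)}\gamma\quad(T\subset\mathcal R),\tag{S2}
$$
where the case $T=\mathcal R$ holds with equality.

(i) Taking singletons in (S2) shows that $\hat g_i<\gamma$ on $\mathcal R$ and $\hat g_i>\gamma$ elsewhere. This identifies $\mathcal R$. Units within $\delta$ of the cut-off have $\exp(-\delta)\le\hat g_i/\gamma\le\exp(\delta)$. By (S2), those outside $\mathcal R$ have $u\le2\{\exp(\delta)-1\}$, and those inside have $u\le2\{1-\exp(-\delta)\}$. The two bounds sum to $4\sinh\delta$.

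(ii) Let $T$ be either the set of units outside $\mathcal R$ with $g(Z_i)\le\gamma$, or the set inside $\mathcal R$ with $g(Z_i)>\gamma$. In both cases $|\hat g_i/\gamma-1|\le r_i$ on $T$. If $T$ is nonempty, put $t=w(T)/N\le u$. By (S2) and Jensen's inequality,
$$
\frac t2\le\frac{\sum_{i\in T}w_ir_i}{w(T)}\le t^{-1/q}\|r\|_{N,q}.
$$
Hence $t\le(2\|r\|_{N,q})^{q/(q+1)}$. Adding the two cases proves (ii).

(iii) The added units have $\hat g_i\le\gamma\exp(\rho)$. The first ratio in (S1) is therefore at most $\{1+2u\exp(\rho)\}/(1+u)^2$. This is largest at $u=1-\exp(-\rho)$, where it equals the stated bound. ∎

## S2 Proof of Theorem 2

**Lemma S1.** *Along any sequence of laws in $\mathcal P$, and under any fixed law satisfying Assumptions 1–3,*
$$
\max_i|X_i|=o_p(N^{1/2}),\qquad\hat\theta-\theta^*=\mathcal I^{-1}\mathbb P_NS+o_p(N^{-1/2}),\qquad\hat{\mathcal I}=\mathcal I+o_p(1).
$$
*Under a fixed law, also $\hat\theta^\dagger-\theta^*=\mathcal I^{-1}\mathbb P_N^\dagger S+o_p(N^{-1/2})$.*

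*Proof.* Since $q>2$, Markov's inequality gives the first claim, and $|X|^2$ is uniformly integrable. As $\log g$ is Lipschitz, it follows that $\mathbb P_N\{XX'/g(X'\theta)\}=\mathcal I+o_p(1)$ uniformly on $|\theta-\theta^*|\le MN^{-1/2}$, for each $M$.

The log-likelihood ratio at $\theta^*+N^{-1/2}h$ is thus $N^{1/2}h'\mathbb P_NS-h'\mathcal Ih/2+o_p(1)$, uniformly for bounded $h$. It is concave, and $N^{1/2}\mathbb P_NS=O_p(1)$. Its maximizer therefore exists with probability tending to one, and is within $o_p(1)$ of the maximizer of the quadratic. The argument applies to $\mathbb P_N^\dagger$ by the bootstrap law of large numbers and central limit theorem. ∎

**Upper bounds.** It suffices to work along an arbitrary sequence in $\mathcal P$. Let $\Delta=|\hat\theta-\theta^*|$. By Lemma S1, $\Delta=O_p(N^{-1/2})$ and $\Delta\max_i|X_i|=o_p(1)$. The inequalities below that involve the data hold with probability tending to one.

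Since $g(z)\ge z^2$, we have $|\theta^*|^2/K\le E\{Z^2/g(Z)\}\le1$. Hence $E|Z|\le K^{3/2}$, and at least $N/3$ units have $|\hat Z_i|\le c_0=2K^{3/2}+1$. Comparing $\mathcal R$ with the set of these units gives
$$
\frac{N\gamma}{2|\mathcal R|}=V(\mathcal R)\le3g(c_0).\tag{S3}
$$
As $\gamma\ge8$, the fraction $|\mathcal R|/N$ is bounded below. Also $\gamma\le6g(c_0)$, so $\hat c_{\min}$ and $\hat c_{\rm shift}$ are at most a constant $c_1$.

Let $t_c(\theta)$ be the fraction of units classified differently by $\theta$ and $\theta^*$ at cut-off $c$. On $[-c_1,c_1]$, $\psi_\theta$ is a bounded Lipschitz function of $X'\theta$. Hence there is a constant $K_1$ such that, for all $c\le c_1$ and all $\theta$,
$$
\mathbb P_N|\omega_\theta\psi_\theta-\omega\psi|+\mathbb P_N|\omega_\theta-\omega|\le K_1\{t_c(\theta)+|\theta-\theta^*|\,\mathbb P_N|X|\}.\tag{S4}
$$
The classes $\{\omega\psi\}$ and $\{\omega\}$, indexed by $c\le c_1$, are bounded and VC-subgraph. Their sample averages are therefore uniformly within $O_p(N^{-1/2})$ of $\pi_c\tau_c$ and $\pi_c$. Let $C$ be either rule. If $t_C(\hat\theta)=o_p(1)$, it follows that $\pi_C$ is bounded below and
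$$
\hat\tau_C-\tau_C=O_p\{t_C(\hat\theta)+N^{-1/2}\}.
$$

For $C=\hat c_{\min}$, we have $r_i\le2|X_i|\Delta$, so $\|r\|_{N,q}=O_p(N^{-1/2})$. Theorem 1(ii) gives $t_C(\hat\theta)=O_p(N^{-q/(2q+2)})$.

For $C=\hat c_{\rm shift}$, direct integration gives $\int Q(c)\,\mathrm dc\le4N^{-1/2}\mathbb P_N|X|$. Thus $Q(C)\le4\rho^{-1}N^{-1/2}\mathbb P_N|X|$. A misclassified unit has $X_i\ne0$ and $||\hat Z_i|-C|\le|X_i|\Delta$, so its term in $Q(C)$ is at least $(1+N\Delta^2)^{-1}$. Hence $t_C(\hat\theta)\le(1+N\Delta^2)Q(C)=O_p(N^{-1/2})$.

**Lower bounds.** Take constants $0<z_0<z_1$, and numbers $m\le1/4$ and $\ell\ge1$ that may depend on $N$. Let $\eta_1,\ldots,\eta_p$ be independent random signs. Independently, a unit is *central* with probability $1-m$ and *marginal* with probability $m$. Its covariates in the two cases are
$$
X=(z_0,\eta_2,\eta_3,\ldots,\eta_p)',\qquad X=(z_1,\ell,\eta_3,\ldots,\eta_p)' .
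$$
Let $Y(0)=\eta_1$ and $Y(1)=\eta_1+1(\text{marginal})$. For $j\in\{-1,0,1\}$, let $P_j$ be the law of the sample under $\theta_j=(1,jN^{-1/2},0,\ldots,0)'$.

In each case below, $\ell=1$ or $\ell=m^{-1/q}$, and $\ell N^{-1/2}\to0$. Thus $\|X\|_{L_q}$ is bounded, and the central units keep $\mathcal I$ bounded below. The three laws therefore belong to $\mathcal P$ for large $K$.

Bernoulli laws whose log odds differ by $d$ have Kullback–Leibler divergence at most $d^2/8$. Hence $\mathrm{KL}(P_0,P_{\pm1})\le(1+m\ell^2)/8\le1/4$. For every event $B$, data processing gives
$$
P_0(B)\log\{1/P_{\pm1}(B)\}\le\mathrm{KL}(P_0,P_{\pm1})+\log2 .\tag{S5}
$$

Let $E_N=\{|C-z_1|<\ell N^{-1/2}\}$. On this event, for large $N$, the marginal units lie in the target population under $P_{-1}$ but not under $P_1$, and the central units lie in both. So $\tau_C=m$ under $P_{-1}$ and $\tau_C=0$ under $P_1$. On $E_N$, any estimator is at least $m/2$ from one of the two values. By (S5), $m$ is a lower rate provided that $\liminf P_0(E_N)>0$. We verify this in three cases.

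*Fixed cut-off.* Take $z_0=c/2$, $z_1=c$, $m=1/4$ and $\ell=1$. Then $E_N$ always occurs.

*Root rule.* Take $z_0=1$, $g(z_1)=3g(1)$, $m=1/4$ and $\ell=1$. Let $\hat m$ be the marginal fraction of the sample. Under $P_0$, the pair $U_1=N^{1/2}(\hat m-1/4)$ and $U_2=N^{1/2}(\hat\theta-\theta_0)$ has a nonsingular normal limit, because $S$ is uncorrelated with functions of $X$.

Define $\bar c>0$ by $g(\bar c)=2\mathbb P_N\hat g$. Since $2\mathbb P_Ng(Z)=g(1)(2+4\hat m)$, there is a fixed vector $a$ with
$$
N^{1/2}\{g(\bar c)-g(z_1)\}=4g(1)U_1+a'U_2+o_p(1).
$$
Thus $\{N^{1/2}(\bar c-z_1),U_2\}$ also has a nonsingular normal limit. Consider the event that $|\bar c-z_1|<N^{-1/2}$ and $x'U_2<-1$ at all of the finitely many marginal points $x$. Since $z_1>0$, these conditions define a nonempty open set, so the event has positive limiting probability.

On this event, apart from a set of vanishing probability, all $|\hat Z_i|<\bar c$, so $\bar c$ solves (1). It is the largest solution, because the right side of (1) never exceeds $2\mathbb P_N\hat g$. Hence $E_N$ occurs.

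*Minimum rule, $q<\infty$.* Put $r_N=N^{-q/(2q+2)}$. Take $z_0=1$, $g(z_1)=2g(1)$, $m=\kappa r_N$ and $\ell=m^{-1/q}$. Then $\ell N^{-1/2}=\kappa^{-1/q}r_N$.

Under $P_0$, Lemma S1 gives $\hat g_i=g(1)+O_p(N^{-1/2})$ uniformly over central units, and $\hat g_i=2g(1)+o_p(1)$ uniformly over marginal units. Since $\gamma\ge2\min_i\hat g_i$, Theorem 1(i) puts every central unit in $\mathcal R$ with probability tending to one. Consequently
$$
|\gamma-2g(1)|\le4g(1)\hat m+O_p(N^{-1/2}).
$$
Now $\hat m/m\to1$ in probability, and $N^{-1/2}=o(r_N)$. So $|\hat c_{\min}-z_1|\le K_2\kappa r_N$ with probability tending to one, for an absolute constant $K_2$. Choosing $\kappa$ so small that $K_2\kappa<\kappa^{-1/q}$ gives $P_0(E_N)\to1$.

It remains to show that $N^{-1/2}$ is a lower rate for $\hat c_{\min}$ and $\hat c_{\rm shift}$, for every $q$. Use only central units, with $z_0=1$ and $\theta^*=\theta_0$. Let $Y(0)=0$, and let $Y(1)$ be an independent Bernoulli variable with mean $1/2+jN^{-1/2}$. The divergences are again bounded. Both cut-offs exceed one with probability tending to one, and then $\tau_C=1/2+jN^{-1/2}$. Inequality (S5) completes the proof. ∎

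## S3 Proof of Theorem 3 and Remark 4

The next lemma controls large covariates by summing weak-type bounds over shells. This is a familiar device; see Demeter and Quas (2004) for a related use.

**Lemma S2.** *Suppose that $E(W^2)<\infty$ and $E|X|^q<\infty$ for some $q>2$. For almost every $c\in\mathbb R$, the map $\theta\mapsto E\{W1(X'\theta\le c)\}$ is differentiable at $\theta^*$ with gradient $-D(c)$, where $D(t)=\mathrm dE\{WX1(Z\le t)\}/\mathrm dt$.*

*Proof.* By linearity we may take $W\ge0$. For $k\ge1$, define a measure on the line and its maximal function by
$$
\nu_k(B)=E\{W1(Z\in B,\ 2^{k-1}<|X|\le2^k)\},\qquad M_k(c)=\sup_{r>0}\frac{\nu_k[c-r,c+r]}{2r}.
$$
By the Cauchy–Schwarz and Markov inequalities, $a_k=2^k\nu_k(\mathbb R)=O\{2^{-k(q/2-1)}\}$. The Hardy–Littlewood inequality states that $\{M_k>\lambda\}$ has Lebesgue measure at most $3\nu_k(\mathbb R)/\lambda$ (Rudin, 1987, Theorem 7.4). Thus $\{2^kM_k>a_k^{1/2}\}$ has measure at most $3a_k^{1/2}$, which is summable. By the Borel–Cantelli lemma, for almost every $c$,
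$$
R_L=\sum_{k>L}2^kM_k(c)\to0\qquad(L\to\infty).\tag{S6}
$$

For each integer $L\ge1$, partition $\{|x|\le2^L\}$ into finitely many Borel sets $B_j$ of diameter at most $1/L$, and pick $x_j\in B_j$. Let $F_j(t)=E\{W1(Z\le t,X\in B_j)\}$ and $F(t)=E\{W1(Z\le t)\}$. Over all $L$, these are countably many monotone functions. Hence, for almost every $c$, all of them are differentiable at $c$, $D(c)$ exists and (S6) holds. Fix such a $c$ and put $D_L=\sum_jx_j\dot F_j(c)$, where a dot denotes a derivative. Note that $\sum_j\dot F_j(c)\le\dot F(c)$.

For $h\in\mathbb R^p$,
$$
F_j(c-x_j'h-|h|/L)\le E\{W1(Z+X'h\le c,\,X\in B_j)\}\le F_j(c-x_j'h+|h|/L).
$$
On the $k$th shell, the indicator changes only if $|Z-c|\le2^k|h|$. The shells with $k>L$ therefore contribute at most $2|h|R_L$ to the increment. It follows that
$$
\limsup_{h\to0}\frac{|E\{W1(Z+X'h\le c)\}-F(c)+h'D_L|}{|h|}\le\frac{\dot F(c)}L+2R_L .
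$$
Splitting $(2r)^{-1}E\{WX1(c-r<Z\le c+r)\}$ in the same way and letting $r\to0$ gives $|D(c)-D_L|\le\dot F(c)/L+R_L$. Now let $L\to\infty$. ∎

**Lemma S3.** *Suppose that Assumptions 1–3 hold, $\pi_c>0$ and $\mathrm{pr}(|Z|=c)=0$. For each $M$, uniformly on $|\theta-\theta^*|\le MN^{-1/2}$,*
$$
\hat\tau_c(\theta)=\tau_c(\theta)+\mathbb P_N\zeta-b_2'(\theta-\theta^*)+o_p(N^{-1/2}).\tag{S7}
$$
*Moreover, $\xi=\zeta-b_2'\mathcal I^{-1}S$ is uncorrelated with $S$, and*
$$
\hat\tau_c=\tau_c(\hat\theta)+\mathbb P_N\xi+o_p(N^{-1/2}),\qquad
\hat\tau_c^\dagger=\tau_c(\hat\theta^\dagger)+\mathbb P_N^\dagger\xi+o_p(N^{-1/2}).\tag{S8}
$$

*Proof.* Let $f_\theta=\omega_\theta(\psi_\theta-\tau_c)$. The factors $\omega_\theta$, $\omega_\theta/e_\theta$ and $\omega_\theta/(1-e_\theta)$ are functions of $X'\theta$ of bounded variation. They are almost surely continuous at $\theta^*$. Hence $\{f_\theta\}$ and $\{\omega_\theta\}$ are Donsker and $L_2$-continuous at $\theta^*$. Uniformly on the stated ball,
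$$
\mathbb P_Nf_\theta=E(f_\theta)+\pi_c\mathbb P_N\zeta+o_p(N^{-1/2}),\qquad\mathbb P_N\omega_\theta=E(\omega_\theta)+O_p(N^{-1/2}).
$$
Next,
$$
E(\psi_\theta\mid X)=\tau(X)+(e-e_\theta)\Big(\frac{d_1}{e_\theta}+\frac{d_0}{1-e_\theta}\Big),
$$
and $|e-e_\theta|\le|X||\theta-\theta^*|$. Dominated convergence gives
$$
E(f_\theta)=E(\omega_\theta)\{\tau_c(\theta)-\tau_c\}-\pi_cb_2'(\theta-\theta^*)+o(|\theta-\theta^*|).\tag{S9}
$$
Since $\hat\tau_c(\theta)-\tau_c=\mathbb P_Nf_\theta/\mathbb P_N\omega_\theta$ and $\tau_c(\theta)$ is continuous at $\theta^*$, (S7) follows. The same steps apply to $\mathbb P_N^\dagger$, and Lemma S1 then gives (S8).

Finally, $E\{\psi(A-e)\mid X\}=(1-e)d_1+ed_0$. Thus $E(\zeta S)=b_2$ and $E(\xi S)=0$. This identity holds at every $c$ with $\pi_c>0$. ∎

*Proof of Theorem 3.* (i) We have $\omega_\theta=1(X'\theta\le c)+1(-X'\theta\le c)-1$. By Lemma S2, applied to $X$ and to $-X$, the gradient of $E(W\omega_\theta)$ at $\theta^*$ is $D(-c)-D(c)$ for almost every $c$. Take $W=1$ and $W=\tau(X)$, and use the quotient rule. Only countably many $c$ have $\mathrm{pr}(|Z|=c)>0$.

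(ii) Differentiability, (S8) and Lemma S1 give the expansion with $\varphi=\xi+b_1'\mathcal I^{-1}S$. The two terms are uncorrelated, which gives $v$. They also give $\hat\tau_c^\dagger-\hat\tau_c=(\mathbb P_N^\dagger-\mathbb P_N)\varphi+o_p(N^{-1/2})$. Consistency follows from the bootstrap central limit theorem for a mean.

(iii) Here $b_2=0$. Take bounded functions $s_1(X)$ and $s_2(Y,A,X)$ with $E(s_1)=0$ and $E(s_2\mid A,X)=0$. Multiply the law of $X$ by $1+ts_1$ and the conditional law of $Y$ by $1+ts_2$, and replace $\theta^*$ by $\theta^*+th$. This submodel has score $s_1+s_2+h'S$, and its conditional effect is $\tau(X)+tE(\psi s_2\mid X)$.

By regularity and dominated convergence, the derivative of the estimand at $t=0$ is
$$
b_1'h+E\{\zeta(s_1+s_2)\}=E\{\varphi(s_1+s_2+h'S)\}.
$$
Also, $\zeta$ is the sum of a mean-zero function of $X$ and a variable with mean zero given $(A,X)$. So $\varphi$ lies in the closure of these scores, which is the tangent space. It is therefore the efficient influence function. ∎

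*Proof of Remark 4.* The smooth weight is $\omega_{\epsilon,\theta}=\Phi_\epsilon(e_\theta-\alpha)\Phi_\epsilon(1-\alpha-e_\theta)$, where $\Phi_\epsilon$ is the $\mathcal N(0,\epsilon)$ distribution function, with density $\phi_\epsilon$. The vector $b_{1,\epsilon}$ is the gradient of $E\{\omega_{\epsilon,\theta}\tau(X)\}/E(\omega_{\epsilon,\theta})$ at $\theta^*$.

For $W=1$ or $W=\tau(X)$, let $\Lambda(u)=E\{WXe(1-e)1(e\le u)\}$. For almost every $z$, its derivative at $u=e(z)$ is $D(z)$. The gradient of $E(W\omega_{\epsilon,\theta})$ at $\theta^*$ is
$$
\int\{\phi_\epsilon(u-\alpha)\Phi_\epsilon(1-\alpha-u)-\Phi_\epsilon(u-\alpha)\phi_\epsilon(1-\alpha-u)\}\,\mathrm d\Lambda(u).
$$
Since $\alpha<1/2$, replacing both factors $\Phi_\epsilon$ by one changes the integrand by $o(1)$ uniformly in $u$. At any $u_0$ where $\Lambda$ is differentiable, integration by parts and dominated convergence give
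$$
\int\phi_\epsilon(u-u_0)\,\mathrm d\Lambda(u)=\int t^2\phi(t)\,\frac{\Lambda(u_0+\epsilon^{1/2}t)-\Lambda(u_0)}{\epsilon^{1/2}t}\,\mathrm dt\to\dot\Lambda(u_0).
$$
The gradient therefore tends to $D(-c)-D(c)$ for almost every $c$. Also $E(W\omega_{\epsilon,\theta^*})\to E(W\omega)$ when $\mathrm{pr}(|Z|=c)=0$. The quotient rule gives $b_{1,\epsilon}\to b_1$.

Now suppose that $\tilde\mu(a,X)=X'\lambda_a$ is replaced by $X'\hat\lambda_a$, where $\hat\lambda_a$ and its bootstrap version converge in probability to $\lambda_a$. The numerator of $\hat\tau_c$ changes by $(\hat\lambda_1-\lambda_1)'\mathbb P_N\{\omega_{\hat\theta}(1-A/e_{\hat\theta})X\}$ and a similar term for the controls. These averages are $O_p(N^{-1/2})$, because the classes are Donsker and their means at $\theta$ are $O(|\theta-\theta^*|)$. The change is thus $o_p(N^{-1/2})$, in both the original and the bootstrap sample. ∎

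## S4 Proof of Theorem 4

In both parts take $p=1$ and $\theta^*=1$. Let $Y(0)$ be an independent standard normal variable, and let $Y(1)=Y(0)+y(|X|)$ for a bounded function $y$. Then $\tau_c(\theta)=G(c/\theta)$ for $\theta>0$, where $G(t)=E\{y(|X|)\mid|X|\le t\}$.

(i) Choose an open set $O_1$ of measure at most one with $\mathcal E\subset O_1\subset(0,\infty)$. Given $O_k$, choose inside each of its component intervals $J$ an open set that contains $\mathcal E\cap J$ and has measure at most $2^{-k}|J|$. Let $O_{k+1}$ be the union of these sets. On $J\setminus O_{k+1}$, put $y=1$ in the left half of $J$ and $y=-1$ in the right half. Put $y=0$ outside $O_1$ and on $\bigcap_kO_k$.

Let $X$ be standard normal. Then $G$ is locally Lipschitz on $(0,\infty)$, and almost everywhere
$$
\dot G(t)=2\phi(t)\{y(t)-G(t)\}/\pi_t .\tag{S10}
$$
Fix $c\in\mathcal E$. Let $J_k$ be the component of $O_k$ containing $c$, and let $N_k=\lfloor|J_k|^{-2}\rfloor$, which tends to infinity.

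The functions $t\mapsto N_k^{1/2}\{G(c+N_k^{-1/2}t)-G(c)\}$ have a common Lipschitz constant on $|t|\le cN_k^{1/2}/2$. Pass to a subsequence along which they converge locally uniformly to a Lipschitz function $G_\infty$, and along which $N_k^{1/2}(J_k-c)$ converges to an interval of length one. The set $O_{k+1}$ fills a vanishing fraction of $J_k$. By (S10), $G_\infty$ has the two slopes $2\phi(c)\{\pm1-G(c)\}/\pi_c$ on the two halves of the limiting interval. Therefore, locally uniformly,
$$
N_k^{1/2}\{\tau_c(1+N_k^{-1/2}h)-\tau_c\}\to H(h)=G_\infty(-ch),
$$
where $H$ is Lipschitz, $H(0)=0$, and $H$ is not linear.

Let $U_1\sim\mathcal N\{0,E(\xi^2)\}$ and $U_2\sim\mathcal N(0,\mathcal I^{-1})$ be independent, and let $L_h$ be the law of $U_1+H(h+U_2)-H(h)$. By (S8), along the subsequence, the law of $N^{1/2}(\hat\tau_c-\tau_c)$ tends to $L_0$. Also by (S8), the bootstrap law is within $o_p(1)$ of $L_{\hat h}$, where $\hat h=N^{1/2}(\hat\theta-1)$.

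The map $h\mapsto L_h$ is continuous, and the limit law of $\hat h$ has full support. Consistency would therefore force $L_h=L_0$ for every $h$. Taking means, $E\{H(h+U_2)\}-H(h)$ would be constant.

For each $a$, the bounded function $H_a(h)=H(h+a)-H(h)$ would then satisfy $H_a(h)=E\{H_a(h+U_2)\}$. By iteration, $H_a(h)=E\{H_a(h+n^{1/2}U_2)\}$ for all $n$. The total variation distance between the laws of $h+n^{1/2}U_2$ and $n^{1/2}U_2$ tends to zero, so $H_a$ would be constant. Then $H$ would be additive and continuous, and hence linear. This is a contradiction.

(ii) Let $X$ have density proportional to $|x-c|^{-1/2}$ on $(0,2c)$. Put $y=0$ on $(c/2,c]$ and $y=1$ elsewhere, so that $0<G(c)<1$. For $t$ near $c$,
$$
\pi_t\{G(t)-G(c)\}=\begin{cases}\{1-G(c)\}\,\mathrm{pr}(c<X\le t),&t>c,\\ G(c)\,\mathrm{pr}(t<X\le c),&t<c.\end{cases}
$$
Hence $\tau_c(\theta)-\tau_c\ge\kappa|\theta-1|^{1/2}$ near $\theta=1$, for some $\kappa>0$. By (S8),
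$$
N^{1/4}(\hat\tau_c^\dagger-\tau_c)\ge\kappa\,|N^{1/2}(\hat\theta^\dagger-1)|^{1/2}+o_p(1).
$$
Unconditionally, $N^{1/2}(\hat\theta^\dagger-1)$ tends in distribution to $\mathcal N(0,2\mathcal I^{-1})$. Thus $\mathrm{pr}(\hat\tau_c^\dagger\le\tau_c)\to0$, and the conditional probability given the data tends to zero in probability. Every fixed quantile of the bootstrap distribution therefore exceeds $\tau_c$ with probability tending to one. ∎

## S5 Proof of Theorem 5

(i) Work along any sequence of admissible laws and cut-offs. By Lemma S1 and Lyapunov's theorem, $\mathrm{pr}(\theta^*\in\hat\Theta)\to1-\beta_0$. It suffices to show that the interval (2) with $\theta=\theta^*$ has coverage tending to $1-\beta+\beta_0$.

Define the nonrandom vector $\bar b$ by $\bar b_j=N^{1/4}E(f_{\theta^{*(j)}})/\pi_c$, with $f_\theta$ as in Lemma S3. It may diverge with $N$. The averages in $\hat b(\theta^*)$ are of bounded variables, so $\hat b(\theta^*)=\bar b+O_p(N^{-1/4})$.

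Put $B=1+|\bar b|$ and $\bar\varphi=\zeta+\bar b'\mathcal I^{-1}S$. Then $\bar\varphi/B$ has mean zero and bounded $L_q$ norm. Lemma S1 and the law of large numbers give
$$
\hat\tau_c(\theta^*)+\hat b(\theta^*)'(\hat\theta-\theta^*)-\tau_c=\mathbb P_N\bar\varphi+o_p(BN^{-1/2}),\qquad
\hat v(\theta^*)=E(\bar\varphi^2)+o_p(B^2).
$$
Since $E(\xi S)=0$,
$$
E(\bar\varphi^2)=E(\xi^2)+(\bar b+b_2)'\mathcal I^{-1}(\bar b+b_2).
$$
Here $E(\xi^2)\ge E\{\mathrm{var}(\zeta\mid A,X)\}\ge1/K$, while $b_2$ and $\mathcal I$ are bounded. Thus $E(\bar\varphi^2)/B^2$ is bounded away from zero. By Lyapunov's theorem, the studentized error tends to $\mathcal N(0,1)$, as required.

(ii) With probability arbitrarily close to one, $\hat\Theta$ lies in a ball $|\theta-\theta^*|\le MN^{-1/2}$. The following statements are uniform on that ball. Let $b=b_1-b_2$. By (S7) and regularity,
$$
\hat\tau_c(\theta)=\hat\tau_c+b'(\theta-\hat\theta)+o_p(N^{-1/2}).
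$$
By the Donsker property and (S9), the average in the numerator of $\hat b_j(\theta)$ is
$$
E(f_{\theta^{(j)}})+O_p(N^{-1/2})=\pi_c\,b'(\theta^{(j)}-\theta)+o_p(N^{-1/4}).
$$
Hence $\hat b(\theta)=b+o_p(1)$.

By dominated convergence, the suprema of $|f_\theta-f_{\theta^*}|^2$ and $|S_\theta-S|^2$ over the ball have means tending to zero. Therefore $\hat v(\theta)=v+o_p(1)$. Substituting in (2) proves (ii).

(iii) For $|\theta-\theta^*|\le\delta$, we have $t_c(\theta)\le\mathbb P_N1(||Z|-c|\le\delta|X|)$. Averaging first over $c$ shows that this bound has mean at most $2K^2\delta$.

Apply (S4) with $\delta=MN^{-1/2}$. Uniformly on the ball, $\mathbb P_N\omega_\theta=\pi_c+o_p(1)$ and $\hat\tau_c(\theta)=\hat\tau_c(\theta^*)+O_p(N^{-1/2})$.

Apply (S4) again with $\delta=2N^{-1/4}$. The average in the numerator of $\hat b_j(\theta)$ is uniformly within $O_p(N^{-1/4})$ of $\mathbb P_N[\omega_\theta\{\psi_\theta-\hat\tau_c(\theta)\}]=0$. Thus $\hat b(\theta)$ and $\hat v(\theta)$ are uniformly $O_p(1)$. Every endpoint in (2) is then within $O_p(N^{-1/2})$ of $\hat\tau_c(\theta^*)$. ∎

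## S6 Proof of Theorem 6

The new function $\log g$ also has Lipschitz constant one, so Section S1 proves the weighted form of Theorem 1.

For the upper bounds, the units with $|\hat Z_i|\le c_0$ have weights bounded below. As in (S3), $V(\mathcal R)=N\gamma/\{2w(\mathcal R)\}$ is therefore bounded. Since $\gamma>2$, the ratio $w(\mathcal R)/N$ is bounded below and $0<\hat c_{\min}\le\hat c_{\rm shift}\le c_1$.

Both $e_\theta$ and $e_\theta\psi_\theta$ are bounded Lipschitz functions of $X'\theta$ on $(-\infty,c_1]$, so (S4) still holds. With probability tending to one, every misclassified unit has $\hat Z_i\ge-1$, and hence $w_i\ge1/4$. The misclassified fraction is then at most four times its weighted version. The rest of the upper-bound argument in Section S2 is unchanged.

For regularity, take $W=1$ or $W=\tau(X)$ and write
$$
E(W\omega_\theta)=E\{We\,1(X'\theta\le c)\}+E\{W(e_\theta-e)1(X'\theta\le c)\}.
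$$
By Lemma S2, the first term is differentiable at $\theta^*$ for almost every $c$. By dominated convergence, the second is differentiable whenever $\mathrm{pr}(Z=c)=0$.

Finally, $\omega_\theta$, $\omega_\theta/e_\theta$ and $\omega_\theta/(1-e_\theta)$ remain functions of $X'\theta$ of bounded variation. The proofs of Lemma S3 and Theorem 3(ii) therefore apply without change. ∎
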